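# How small can the spectral gap of a continuous time Bayesian network be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observation time in the consistency theorem for Lasso-based structure learning of continuous time Bayesian networks (CTBNs) depends on the spectral gap $\rho_1$ of the symmetrized generator. This gap can be exponentially small in the number $d$ of nodes. We ask how much feedback is needed for that to happen when the intensities are bounded above and below. For acyclic networks the smallest possible gap is $d^{-3+o(1)}$. For acyclic networks of depth $L$, where $40\le L\le d/\log^2d$, its exact order is $1/(dL^2\log^2(d/L))$. With $k\ge1$ feedback edges it is $d^{-\Theta(kL)}$, provided that $kL\le d^{1/10}$. Finally, in a log-linear network of bounded degree, a single edge can change the gap from polynomially small to $\exp(-d^c)$.

## 1. Introduction

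A CTBN is a Markov jump process with many coordinates, in which a directed graph specifies the coordinates that each jump intensity may depend on (Nodelman et al., 2002). Shpak, Miasojedow and Rejchel (2020) recover this graph by penalized likelihood. They control occupation times with an inequality of Lezaud (1998), so they require an observation time proportional to $1/\rho_1$. They remark that $\rho_1$ is exponentially small in general and polynomially small in some special cases. This raises a question: which graphs guarantee a polynomial gap for all bounded intensities, and with what exponent?

For reversible dynamics, bounds in terms of the graph are well studied, for example through cut-width (Berger et al., 2005). Moreover, a bounded change of one Ising coupling changes the gap of Glauber dynamics by a bounded factor (Holley and Stroock, 1987). These results do not cover CTBNs, whose stationary law usually has no explicit form. For general nonreversible chains, the symmetrized gap has been compared with other measures of relaxation by Fill (1991), Chatterjee (2025) and Xu (2026). We know of no earlier work that determines its worst-case size in terms of the graph of a CTBN.

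We study the worst case as a function of the number of nodes, the depth and the number of feedback edges. Our lower bound combines a coupling with the standard route from mixing time to conductance to the gap, as in Chen et al. (1999). This route looks wasteful, since an acyclic network mixes in time $O(d)$ and the resulting bound is only $d^{-3}$. The main contribution consists of constructions showing that the loss is real. We also show that one edge can destroy the polynomial bound, in contrast to the reversible case. That construction borrows majority gates on expanders from von Neumann (1956) and Pippenger (1985), and hierarchical error correction from Tsirelson (1978) and Gács (2001).

Section 2 recalls the model. Section 3 states the results, Section 4 gives examples and Section 5 discusses what remains open. Auxiliary results and proofs are in the appendices.

## 2. Continuous time Bayesian networks

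Consider a directed graph on $d$ nodes, possibly with cycles. A binary CTBN is a Markov jump process $X(t)$ on $\{-1,1\}^d$ in which one coordinate changes at a time. The node $w$ jumps from $s$ to $s'=-s$ with intensity $Q_w(c;s,s')$, where $c$ is the current configuration of its parents. We fix $0<a<b$ and assume that
$$a\le Q_w(c;s,s')\le b. \tag{1}$$
We call the network *additive* if every $\log Q_w(c;s,s')$ is affine in $c$. This is the model of Shpak et al. (2020).

Let $Q$ be the generator, $P_t$ the semigroup, $\pi$ the stationary law and $Q^*$ the adjoint of $Q$ in $L^2(\pi)$. The gap $\rho_1$ is the smallest positive eigenvalue of $-(Q+Q^*)/2$. Equivalently,
$$\rho_1=\min_{f\ \mathrm{nonconstant}}\frac{\mathcal D(f)}{\operatorname{Var}_\pi f},\qquad 
\mathcal D(f)=\frac12\,\mathbb E_\pi\sum_{0<t\le1}\big[f(X(t))-f(X(t-))\big]^2. \tag{2}$$

## 3. Spectral gap for CTBNs

### 3.1 Notations

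The *depth* of an acyclic graph is the largest number of nodes on a directed path. For $1\le L\le d$ and $k\ge0$, consider the networks on $d$ nodes that satisfy (1) and become acyclic of depth at most $L$ after the deletion of at most $k$ edges. Let $\rho(d,L,k)$ be the infimum of $\rho_1$ over these networks. Put
$$\Lambda=L\log(ed/L),$$
so that $1\le\Lambda\le d$. Positive constants $c,C$ depend only on $a,b$ and may change from line to line. The phrase "for large $d$" means $d\ge d_0(a,b)$.

### 3.2 Main results

We begin with the lower bound.

**Theorem 1.** *For all $d,L,k$,*
$$\rho(d,L,k)\ge\frac{a^2}{128\,b\,d\Lambda^2}\exp(-8bk\Lambda/a).$$

The next two results show that it is sharp, both without and with feedback. They hold however close $b/a$ is to one.

**Theorem 2.** *For large $d$ and $40\le L\le d/\log^2d$,*
$$\frac{c}{d\Lambda^2}\le\rho(d,L,0)\le\frac{C}{d\Lambda^2}.$$
*For acyclic networks of unrestricted depth and large $d$,*
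$$\frac c{d^3}\le\rho(d,d,0)\le\frac{C\log^2d}{d^3}.$$

**Theorem 3.** *For large $d$ and all $k\ge1$, $L\ge3$ with $kL\le d^{1/10}$,*
$$d^{-CkL}\le\rho(d,L,k)\le d^{-ckL}.$$

Thus, in the range of Theorem 3, a polynomial gap is guaranteed exactly when $kL$ stays bounded. The effect of one feedback edge persists in sparse additive networks.

**Theorem 4.** *There are absolute constants $0<a<b$ and $c>0$ with the following property. For large $d$ there is an additive network on $d$ nodes satisfying (1), with in-degrees and out-degrees bounded by an absolute constant, such that all directed cycles pass through one edge and*
$$\rho_1\le\exp(-d^c).$$
*If the coefficients of that edge are set to zero, then $\rho_1\ge cd^{-3}$.*

The proof of Theorem 1 has two further consequences.

**Corollary 5.** *Consider an acyclic network of depth at most $L$ satisfying (1).*

1. *For every initial law and every set $A$,*
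$$\mathbb P\Big(\frac1T\int_0^T\mathbb I(X(t)\in A)\,dt<\frac{\pi(A)}2\Big)\le2\exp\big(-cT\pi(A)/\Lambda\big).$$
2. *The Gibbs sampler for $\pi$, with each node updated at rate one, has spectral gap at least $c/(d\Lambda)^2$.*

Part 1 is a Chernoff bound in terms of the mixing time, of the kind studied by Chung et al. (2012). To keep occupation times above half their stationary values with probability $1-\alpha$, Shpak et al. require $T$ of order
$$\frac{\max_w|S_w|+\log(d\|\nu\|_2/\alpha)}{\zeta^2\rho_1}.$$
Here $S_w$ is the parent set of $w$, $\|\nu\|_2$ measures the initial law against $\pi$, and $2\zeta$ is the least stationary probability among the configurations they use. For acyclic networks, part 1 and a union bound replace this requirement by
$$T\ge C\Lambda\,\frac{\max_w|S_w|+\log(d/\alpha)}{\zeta}.$$
By Theorem 2, no estimate of $\rho_1$ could give this improvement, because $1/\rho_1$ can be of order $d\Lambda^2$.

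The construction for Theorem 2 works as follows. A layer of $m$ nodes remembers a vanished input for a time of order $\log m$. Hence $L$ layers can support an observable that rises and falls at bounded speed over a time of order $\Lambda$. This accounts for the factor $\Lambda^{-2}$. A final wide layer then measures the observable modulo a constant. It lets us replace the observable by a nearby function whose jumps have size $O(1/d)$, which accounts for the factor $1/d$.

## 4. Examples

**A star.** Let a root flip at rate $(a+b)/2$. Let each of its $d-1$ children jump towards the state of the root at rate $b$ and away from it at rate $a$. This network is additive and has depth two. If $f$ is the average of the children, then $\mathcal D(f)\le2b/(d-1)$. The conditional mean of $f$ given the path of the root is
$$(b-a)\int_0^\infty e^{-(a+b)s}X_{\rm root}(-s)\,ds,$$
and its variance is $(b-a)^2/(2(a+b)^2)$. Therefore
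$$\rho(d,2,0)\le C/d. \tag{3}$$

**A static network.** Let $n$ be odd. Draw a fair sign, and let $n$ variables independently agree with it with probability $3/4$. Their joint law comes from a static Bayesian network on $n+1$ nodes.

Suppose that this law is a marginal of the stationary law of an acyclic CTBN satisfying (1). Let $A$ be the event that most of the $n$ variables are positive. Then $\pi(A)=1/2$, and the stationary flow out of $A$ is at most $bn(3/4)^{(n-1)/2}$. Inequality (6) below gives
$$d\ge\Lambda\ge cn^{-1}(4/3)^{n/2}.$$
So an acyclic CTBN needs exponentially many nodes to reproduce this static network in equilibrium.

## 5. Discussion

Acyclicity forces a polynomial gap, with worst-case exponent three, and one feedback edge removes this guarantee. Several questions remain.

For unrestricted depth, the two bounds in Theorem 2 differ by a factor $\log^2d$. The networks in Theorems 2 and 3 have large in-degrees and are not additive. For additive acyclic networks we know only that the worst-case exponent lies between one and three. We also do not know whether one feedback edge can give a gap as small as $e^{-cd}$.

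Our results do not bound the quantity $\zeta$, which may still be exponentially small. A small gap also need not make the graph hard to learn. For Ising dynamics there are algorithms that require no mixing (Bresler et al., 2018; Gaitonde et al., 2025).

## Appendix A. Auxiliary results

We use two standard inequalities. The first is Cheeger's inequality (Lawler and Sokal, 1988; Sinclair and Jerrum, 1989). A reversible generator $R$ on a finite set, with stationary law $\pi$ and total jump rates at most $M$, has gap at least $\Phi^2/(2M)$, where
$$\Phi=\min_{0<\pi(A)\le1/2}\ \frac1{\pi(A)}\sum_{x\in A,\,y\notin A}\pi(x)R(x,y). \tag{4}$$
The second is Bernstein's inequality for martingales (see van de Geer, 1995). If a martingale starts at zero, has jumps at most $\beta$ in absolute value and has predictable variation at most $v$, then
$$\mathbb P\big(\sup_t|M_t|\ge x\big)\le2\exp\Big(-\frac{x^2}{2v+2\beta x}\Big). \tag{5}$$

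**Lemma 6.** *Take a network from the class defining $\rho(d,L,k)$ and put $t_\circ=2\Lambda/a$. Copies started from all configurations can be coupled so that they all agree at time $t_\circ$ with probability at least $\gamma=\frac12e^{-4bk\Lambda/a}$.*

*Proof.* Give each node $w$ and each value $s$ an independent Poisson process of rate $b$, with marks uniform on $[0,b]$. At a point of this process, set $X_w=s$ if the mark is at most the current value of $Q_w(c;-s,s)$. A point with mark at most $a$ sets $X_w=s$ in every copy. Call it a *reset*. Each node has resets at rate $2a$.

Let $F$ be the set of heads of the deleted edges. With probability at least $e^{-2bkt_\circ}$, each node of $F$ has exactly one point in $[0,t_\circ]$, and this point is a reset in $[0,1/a]$. All copies then agree on $F$ throughout $[1/a,t_\circ]$.

Divide the other nodes into at most $L$ nonempty layers $V_i$, so that the parents of $V_i$ lie in $F$ and in earlier layers. Starting at time $1/a$, wait until every node of $V_1$ has been reset, then do the same for $V_2$, and so on. Once a layer is completed, all copies agree on it up to time $t_\circ$. By concavity, the total waiting time has mean at most
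$$\frac1{2a}\sum_i\log(e|V_i|)\le\frac{\Lambda}{2a}.$$
It is therefore at most $\Lambda/a$ with probability at least $1/2$, independently of the points on $F$. ∎

**Lemma 7.** *Assume (1). If two initial laws lead to laws at time $t$ whose total variation distance is at least $1/2$, then $\rho_1\le Cd/t$.*

*Proof.* In the construction above, require each node to have exactly one point in $[0,1]$, namely a reset to a prescribed value. This shows that $\min_x\pi(x)\ge(ae^{-2b})^d$. For $f=\mathbb I_A-\pi(A)$ we have
$$\frac{d}{dt}\|P_tf\|_{L^2(\pi)}^2=-2\mathcal D(P_tf)\le-2\rho_1\|P_tf\|^2_{L^2(\pi)}.$$
Hence $\|P_tf\|_\infty\le e^{Cd-\rho_1t}$. By assumption, the left side is at least $1/4$ for some $A$. ∎

For Theorems 2 and 3 we rescale time so that $a<1/2<b$. We fix $\varepsilon\in(0,1)$ such that $\lambda(1\pm\varepsilon)/2\in[a,b]$ for all $\lambda\in[1,1+\varepsilon]$.

A *block* has a size $m$, a rate $\lambda\in[1,1+\varepsilon]$ and an *input* $h\in[-1,1]$, which is a function of nodes outside the block. Each of its $m$ nodes is resampled at rate $\lambda$ and takes the value $1$ with probability $(1+\varepsilon h)/2$. These nodes satisfy (1). The rate is $1$ unless stated otherwise. The *reading* of the block and its ideal value are
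$$Y(t)=\frac1{\varepsilon m}\sum_{w\in\text{block}}X_w(t),\qquad 
\bar Y(t)=\int_0^\infty\lambda e^{-\lambda s}h(t-s)\,ds.$$
Here the network is stationary and indexed by $t\in\mathbb R$, and $h(t)$ means $h(X(t))$.

**Lemma 8.** *For $0<\delta\le1$,*
$$\mathbb P\Big(\sup_{0\le t\le1}|Y(t)-\bar Y(t)|>\delta\Big)\le2e^{-cm\delta^2}.$$

*Proof.* We have $dY=\lambda(h-Y)\,dt+dM$, where $M$ is a martingale. Thus
$$Y(t)-\bar Y(t)=e^{\lambda(1-t)}\int_{-\infty}^te^{\lambda(s-1)}\,dM_s.$$
For $t\le1$ the integral is a martingale with jumps at most $2/(\varepsilon m)$ and predictable variation at most $2/(\varepsilon^2m)$. Apply (5). ∎

A *line* consists of $n\ge2$ blocks with readings $Y_1,\dots,Y_n$. The first input $h_1$ takes values in $\{0,1\}$, and the others are $h_{i+1}=\mathbb I(Y_i>\theta)$. We assume that $\tau:=\log(1/\theta)\ge100$ and put
$$\tau'=\tau-\log10,\qquad \ell=(n-1)\tau'.$$
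The *level* of the line is
$$U=\sum_{i=1}^n\varphi\Big(\max_{j\le i}Y_j\Big),\qquad 
\varphi(y)=\log\frac{\min\{\max(y,2\theta),\,1/5\}}{2\theta}\in[0,\tau'].$$
The next lemma is deterministic. It says that the level falls at bounded speed once the input has been off for time $2n$, however irregular the input was before.

**Lemma 9.** *Suppose that $|Y_i-\bar Y_i|\le\theta/100$ on $[t_1,T]$ for all $i$. The following statements hold on this interval.*

- *(a) If $h_1=0$, then $U(t)\le(n-i)\tau'$ whenever $0\le i\le n$ and $t\ge t_1+i(\tau+1)$.*
- *(b) If $h_1=0$, then on $[t_1+2n,T]$ the level is within $1$ of a nonincreasing $1$-Lipschitz function.*
- *(c) If $\bar Y_1(t_1)\ge1/2$, then $U(t)\ge\ell-(t-t_1)$, whatever the input.*

*Proof.* We start with (c). Suppose that $i<n$ and $\bar Y_i(t)\ge1/2$. For $0\le s\le\tau-1$ we have $\bar Y_i(t+s)\ge e^{-s}/2>1.01\theta$. Hence $h_{i+1}(t+s)=1$ and $\bar Y_{i+1}(t+s)\ge1-e^{-s}$. It follows that
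$$\max(\bar Y_i,\bar Y_{i+1})\ge\tfrac13\ \text{ on }[t,t+\tau-1],\qquad \bar Y_{i+1}(t+\tau-1)\ge\tfrac12. \tag{$*$}$$
By induction, $U(t)\ge(n-i)\tau'$ when $(i-1)(\tau-1)\le t-t_1\le i(\tau-1)$. Since $\tau'\le\tau-1$ and $U\ge0$, this proves (c).

For (a) and (b), extend the paths beyond $T$ with $h_1=0$ and $Y_i=\bar Y_i$. Define recursively
$$y_i=\bar Y_i(t_i),\qquad t_{i+1}=t_i+\log\max\{1,\,y_i/(0.99\theta)\}.$$
By induction, $h_i(t)=0$ and $\bar Y_i(t)=y_ie^{-(t-t_i)}$ for $t\ge t_i$, and $Y_i(t)\le\theta$ for $t\ge t_{i+1}$. Since $t_{i+1}-t_i\le\tau+1$, we obtain (a).

Call $i$ *slow* if $t_{i+1}-t_i>2$. If no index is slow, then $U=0$ from time $t_1+2n$ on, and (b) holds. Otherwise let $i_*$ be the first slow index, and note that $t_{i_*}+2\le t_1+2n$.

For a slow $i<n$ we have $h_{i+1}=1$ on $[t_i,t_{i+1}-0.03]$. Consequently,
$$\bar Y_{i+1}\ge e^{-0.03}-e^{-2}>0.8\quad\text{on }[t_i+2,t_{i+1}].$$
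Thus every $i>i_*$ has $y_i>1/2$ and is slow. Combining the last display with $(*)$, we get
$$U(t)=\varphi(Y_i(t))+(n-i)\tau'\qquad\text{for }t\ge t_{i_*}+2,\ t\in[t_i,t_{i+1}].$$
Also $U=0$ after $t_{n+1}$. Replacing $Y_i$ by $\bar Y_i$ changes this expression by less than $1$. The resulting function is nonincreasing and $1$-Lipschitz on each interval. It is continuous at the endpoints because $\varphi(0.99\theta)=0$ and $\varphi(y_{i+1})=\tau'$. ∎

The last lemma is used for Theorem 4. A node has *strength* $\kappa$ if it jumps to $s'$ with intensity $\exp(\kappa s'\xi)$, where $\xi$ is a weighted average of its parents. Such intensities are additive. A *register* is a set of nodes. It is *positive* if at most one percent of its nodes equal $-1$.

**Lemma 10.** *There are absolute constants $\eta\in(0,1)$ and $\Delta,c,C$ with the following property. Take three input registers of size $m'$, not necessarily distinct, and an integer $m\in\{m'/2,m',2m'\}$. One can attach a register of size $m$, called a gate, whose nodes have strength $4\log1000$ and at most $3\Delta$ parents. Each input node gains at most $6\Delta$ children.*

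*For any initial state, any adapted inputs and any $T\ge2$, the following holds with probability at least $1-CTe^{-cm}$. For all $t\in[2,T]$, if at least two inputs are positive at each moment of $[t-2,t-\eta]$, then the gate is positive at time $t$.*

*Proof.* Put $M=\max(m,m')$ and $\kappa=4\log1000$. For every $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph on $M+M$ vertices whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$ (Marcus et al., 2018). For each input, assign its nodes to the left vertices, using every node equally often. Assign the new nodes to $m$ of the right vertices. Let $\xi$ be the average over the neighbours in all three inputs.

A positive input has mean at least $0.98$. By the singular value bound and Chebyshev's inequality, its neighbour average is below $0.9$ for at most a fraction $1250/\Delta$ of the new nodes. If two inputs are positive, then $\xi\ge(0.9+0.9-1)/3>1/4$ for all but a fraction $2500/\Delta$ of them.

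Let $V$ be the fraction of new nodes equal to $-1$. Its drift is always at most $e^\kappa$. If $\Delta$ is a large constant, the drift is at most $1-1000V$ whenever two inputs are positive. By (5), with the stated probability the martingale part of $V$ oscillates by at most $10^{-4}$ on every subinterval of $[0,T]$ of length two. Put $\eta=10^{-3}e^{-\kappa}$. Integrating the drift inequalities gives
$$V(t-\eta)\le e^{-1000}+10^{-3}+10^{-4},\qquad V(t)\le V(t-\eta)+10^{-3}+10^{-4}<0.01.\qquad∎$$

## Appendix B. Proofs of main results

By (2), adding isolated nodes cannot increase $\rho_1$. In the upper bounds it is therefore enough to use at most $d$ nodes.

### Proof of Theorem 1

Lemma 6 gives $|P_{t_\circ}(x,A)-P_{t_\circ}(y,A)|\le1-\gamma$ for all $x,y,A$. In stationarity, the covariance of $\mathbb I(X(0)\in A)$ and $\mathbb I(X(t_\circ)\in A)$ is therefore at most $(1-\gamma)\pi(A)\pi(A^c)$. Hence
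$$\mathbb P_\pi\big(X(0)\in A,\ X(t_\circ)\notin A\big)\ge\gamma\,\pi(A)\pi(A^c).$$
The left side is at most the expected number of exits from $A$ in $[0,t_\circ]$. For $\pi(A)\le1/2$ this gives
$$\sum_{x\in A,\,y\notin A}\pi(x)Q(x,y)\ge\frac{a}{8\Lambda}e^{-4bk\Lambda/a}\,\pi(A). \tag{6}$$
The reversible generator $(Q+Q^*)/2$ has the same flow across every cut, and its total jump rates are at most $bd$. Apply Cheeger's inequality (4). ∎

### Proof of Theorem 2

The lower bounds follow from Theorem 1. We show that, for a small constant $c_0$ and $40\le L\le c_0d/\log d$,
$$\rho(d,L,0)\le\frac{C}{dL^2\log^2\!\big(d/(L\log d)\big)}. \tag{7}$$
For $L\le d/\log^2d$ this is the first upper bound. Taking $L=\lfloor c_0d/\log d\rfloor$ gives the second.

*Step 1: the network.* Put
$$n=\lfloor(L-3)/2\rfloor,\quad m=\lfloor d/(4n)\rfloor,\quad \theta=100\sqrt{C_0\log d/m},\quad r=\lceil40\log d\rceil,$$
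where $C_0$ is a large constant. Choose $c_0$ so small that $\tau\ge\frac14\log(d/(L\log d))\ge100$. Then $n\ge18$ and $\max(92n,c\log d)\le\ell\le d$. The network has five parts, in this order.

1. A block of size $r$ with input $0$. A time at which all its nodes equal $1$ is called a *visit*.
2. A block of size $\lfloor d/8\rfloor$ with reading $Y_0$, whose input is the indicator of a visit.
3. A line of $n$ blocks of size $m$, with input $\mathbb I(Y_0>r^{-2})$ and level $U$.
4. A second such line, with input $\mathbb I(U\le1)$ and level $U'$.
5. Two blocks of size $\lfloor d/8\rfloor$, with inputs $\cos(g/40)$ and $\sin(g/40)$, where
$$g=\big(\min\{U,\ \ell-U'\}-\ell/4\big)_+.$$

Let $Z$ be the complex number whose real and imaginary parts are the two readings in part 5. The network is acyclic, has at most $d$ nodes and has depth at most $2n+3\le L$. We run it in stationarity.

*Step 2: visits are isolated.* Put $p=2^{-r}$ and $H=d^2$. The probability of a visit in a time interval of length $t$ is at most $p(1+rt/2)$. From any state, after at least one unit of time, each configuration of part 1 has probability at most $0.69^r\le d^{-14.8}$. Apply the strong Markov property at the first visit in $[-H,1]$. The probability that this interval contains two visits more than one unit apart is at most
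$$p\,\big(1+r(H+1)/2\big)^2d^{-14.8}\le pd^{-10}.$$

A *start* is a visit at a time $s$ with no visit in $[s-1,s)$. Let $q$ be the mean number of starts per unit time. Clearly $q\le pr/2$. A visit at time $0$ implies a start in $[-1,0]$ or a visit in $[-2,-1]$. Hence $p\le q+p(1+r/2)d^{-14.8}$, and so $q\ge p/2$.

Call a start at $s$ *long* if all times in $[s,s+1/r]$ are visits. By the strong Markov property, long starts occur at mean rate $e^{-1/2}q$.

Let $\Omega$ be the event that both of the following hold on $[-H,1]$:

- all visits lie in one interval of length one;
- the errors $|Y-\bar Y|$ are at most $r^{-2}/2$ in part 2, at most $\theta/100$ in parts 3 and 4, and at most $0.01$ in part 5.

For large $C_0$, Lemma 8 and a union bound give
$$\mathbb P(\Omega^c)\le pd^{-9}. \tag{8}$$

*Step 3: the behaviour of $g$.* We claim that the following hold on $\Omega$.

- (i) $|g(t)-g(t')|\le|t-t'|+2$ for $t,t'\in[-H/4,1]$.
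- (ii) If there is no start in $[-2\ell,1]$, then $g=0$ on $[0,1]$.
- (iii) If there is a long start in $[-0.65\ell,-0.55\ell]$, then $g(0)\ge\ell/10$.

Put $u=3\log r$, so that $1+u+4n\le\ell/8$ for large $d$. If there is no visit in $(t-u,t)$, then $\bar Y_0(t)\le r^{-3}$, and the input of the first line vanishes at time $t$. If there is no visit after $-H/2$, Lemma 9(a) therefore gives $U=g=0$ on $[-H/4,1]$, and the claims hold.

Otherwise, all visits in $[-H,1]$ lie in $[s,s+1]$ for a start $s\ge-H/2-1$. Lemma 9(a) gives $U=0$ on $[-3H/4,s]$ and from time $s+2\ell$ on. This proves (ii). It also shows that the first block of the second line has ideal value at least $1/2$ at time $s$. By Lemma 9(c), $\ell-U'(t)\le t-s$ for $t\ge s$. Hence $g=0$ from time $-3H/4$ up to time $s+\ell/4$.

To prove (i), we may assume that $s+\ell/4<1$. Put $s_1=s+1+u+2n$. By Lemma 9(b), on $[s_1,1]$ the level $U$ is within $1$ of a nonincreasing $1$-Lipschitz function $\bar U$. Note that $g=0$ wherever $\bar U\le3$. Let $T$ be the last time in $[s_1,1]$ at which $\bar U\ge3$. If there is no such time, or if $T\le s+\ell/4$, then $g$ vanishes on $[-H/4,1]$.

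In the remaining case, the input of the second line vanishes on $[s_1,T]$. Since $s_1+2n\le s+\ell/4$, Lemma 9(b) applies to both lines on $[s+\ell/4,T]$. On this interval $g$ is thus within $1$ of a $1$-Lipschitz function. It vanishes outside the interval, at its left endpoint, and also at $T$ if $T<1$. This proves (i).

For (iii), a long start gives $\bar Y_0(s+1/r)\ge1/(2r)$. The input of the first line then equals $1$ for one unit of time, so its first block has ideal value at least $1/2$ at time $s+1+1/r$. By Lemma 9(c), $U\ge0.35\ell$ on $[s+2,0]$. The input of the second line vanishes there, and Lemma 9(a) gives
$$\ell-U'(0)\ge(0.55\ell-2)\frac{\tau'}{\tau+1}-2\tau'\ge0.35\ell.$$
Thus $g(0)\ge\ell/10$.

*Step 4: the test function.* With $\operatorname{Arg}$ the principal argument and $\operatorname{Arg}0=0$, define
$$\psi=g+40\operatorname{Arg}\big(Ze^{-\mathrm ig/40}\big),\qquad f=(\psi-5)_+.$$
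These are functions of the current configuration, and $0\le f\le Cd$. On $\Omega$, for $t\in[0,1]$, property (i) gives
$$|Z(t)-e^{\mathrm ig(t)/40}|\le0.02+\int_0^\infty e^{-v}\frac{v+2}{40}\,dv+2e^{-H/4}\le0.1.$$
In particular $|\psi-g|\le5$ and $e^{\mathrm i\psi/40}=Z/|Z|$.

Consider a jump in $(0,1]$ on $\Omega$. If it occurs outside part 5, then $Z$ is unchanged, so $\psi$ changes by an integer multiple of $80\pi$. By (i), it changes by at most $12$. Hence it does not change at all. A jump in part 5 leaves $g$ unchanged and changes $\psi$ by at most $C/d$.

By (ii), on $\Omega$ we have $f=0$ throughout $[0,1]$ unless there is a start in $[-2\ell,1]$. Such a start has probability at most $3q\ell$ and is independent of the resampling times in part 5. The total number $N$ of resampling times in $(0,1]$ is Poisson with mean at most $d$, so
$$\mathbb E[N\mathbb I_{\Omega^c}]\le2d\,\mathbb P(\Omega^c)+e^{-cd}.$$
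From (2), (8) and $q\ge p/2$ we obtain
$$\mathcal D(f)\le\frac C{d^2}\cdot d\cdot3q\ell+Cd^2\,\mathbb E[N\mathbb I_{\Omega^c}]\le\frac{Cq\ell}d.$$

The number of long starts in $[-0.65\ell,-0.55\ell]$ has mean $e^{-1/2}q\ell/10$. It is at most one on $\Omega$ and is always at most $\ell$. By (8), the probability that $\Omega$ holds and there is such a start is at least $q\ell/20$. Then (iii) gives $\mathbb E_\pi f^2\ge cq\ell^3$.

Finally, $\pi(f>0)\le3q\ell+\mathbb P(\Omega^c)\le1/2$. By the Cauchy–Schwarz inequality, $\operatorname{Var}_\pi f\ge\frac12\mathbb E_\pi f^2$. Therefore $\rho_1\le C/(d\ell^2)$, which implies (7). ∎

### Proof of Theorem 3

The lower bound follows from Theorem 1. For the upper bound we build a network that stores a sign by sending it through $k$ edges and averaging the received signal over a time of order $L\log d$.

*Step 1: one layer imitates $r$ successive filters.* Put
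$$n=L-2,\quad r=\lfloor\varepsilon\log d/40\rfloor,\quad N=nr,\quad m=\lfloor d/(2N)\rfloor.$$
Write $e_\lambda(s)=\lambda e^{-\lambda s}$ for $s\ge0$, and let $\lambda_j=1+\varepsilon j/r$ for $1\le j\le r$. Partial fractions give
$$e_{\lambda_1}*\dots*e_{\lambda_j}=\sum_{i\le j}c_{ij}e_{\lambda_i},\qquad 
c_{ij}=\prod_{l\le j,\ l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}.$$
The coefficients satisfy
$$\sum_{i\le j}|c_{ij}|\le\frac{(4r/\varepsilon)^{j-1}}{(j-1)!}\le e^{4r/\varepsilon}\le d^{1/10}. \tag{9}$$
A *filter layer* has $r$ blocks of size $m$, with rates $\lambda_1,\dots,\lambda_r$ and a common input. Its $j$-th output is $\sum_{i\le j}c_{ij}Y_i$.

*Step 2: the network.* Take $k$ *senders* and $k$ *receivers*, each a block of size one. The input of the $i$-th receiver is the state of the $i$-th sender. Let $z$ be the average state of the receivers.

Connect $n$ filter layers in series. The first has input $z$. Each later layer has as input the last output of the preceding one, truncated to $[-1,1]$. Let $\Theta$ be the average of all $N$ outputs, and give every sender the input $\operatorname{sign}\Theta$. Deleting the $k$ edges from senders to receivers leaves an acyclic graph of depth at most $L$.

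*Step 3: the open loop.* Replace the input of the senders by the constant $1$, and run the resulting network in its stationary law $\pi^+$.

Let $K_j$ be the density of the sum of the first $j$ variables in an independent exponential sequence whose rates cycle through $\lambda_1,\dots,\lambda_r$. Put $K=N^{-1}\sum_{j\le N}K_j$. The sum $\sum_jK_j(s)$ is the mean jump rate at time $s$ of a birth process with rates at most $2$. Hence $K$ is a probability density bounded by $2/N$.

By Lemma 8, with probability at least $1-e^{-d^{1/3}}$, all filter blocks have error at most $d^{-1/4}$ on $[-d,1]$. On this event, compare the outputs, in order, with the functions $K_j*z$. By (9), the errors in the readings of one layer contribute at most $d^{-3/20}$. By Markov's inequality, lags above $\sqrt d$ within one layer contribute at most $2r/\sqrt d$. Convolution with a probability density and truncation do not increase earlier errors. By induction, the error after $i$ layers is at most $i(d^{-3/20}+2r/\sqrt d)$ on $[-d+i\sqrt d,1]$. Since $n\le d^{1/10}$,
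$$\sup_{[0,1]}|\Theta-K*z|\le Cd^{-1/20}. \tag{10}$$

Let $M$ and $M'$ be the martingale parts of the averages of the senders and of the receivers. Their jumps are at most $2/k$, and their predictable variations grow at rate at most $4/k$. Solving the two linear drift equations gives
$$(K*z)(t)-\varepsilon^2=\varepsilon\int_{-\infty}^t(K*e_1*e_1)(t-s)\,dM_s+\int_{-\infty}^t(K*e_1)(t-s)\,dM'_s.$$
Both kernels are probability densities bounded by $2/N$. For fixed $t$, inequality (5) with $\beta=4/(kN)$ and $v=8/(kN)$ gives
$$\mathbb P\big((K*z)(t)<\varepsilon^2/2\big)\le4e^{-ckN}.$$
The function $K*z$ is $4$-Lipschitz. A union bound over a grid of constant size, together with (10), yields
$$\mathbb P\Big(\inf_{[0,1]}\Theta\le0\Big)\le Ce^{-ckN}. \tag{11}$$

*Step 4: the closed loop.* Started from $\pi^+$, the actual network can be coupled to agree with the open loop until $\Theta\le0$. By stationarity and (11), with probability at least $3/4$ we have $\Theta>0$ up to time $ce^{ckN}$. Reversing all signs gives an initial law for which $\Theta<0$ up to that time with the same probability.

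Lemma 7 now gives $\rho(d,L,k)\le Cd\,e^{-ckN}$. Taking the geometric mean with (3), we get $\rho(d,L,k)\le Ce^{-ckN/2}$. Since $N\ge cL\log d$, the theorem follows. ∎

### Proof of Theorem 4

We construct subnetworks $\mathcal C_j$ recursively. Each reads an external input register and has an output register, both of size $m_j=2^jm_0$. Put $w_j=2B^j$. The integers $B$ and $m_0$ are chosen below.

Say that $\mathcal C_j$ *fails* on $[0,2w_j]$ if, for some $t\in[w_j,2w_j]$, its input is positive throughout $[0,t)$ but its output is not positive at time $t$. Failure on a shifted interval is defined in the same way. Let $p_j$ be the supremum of the failure probability over initial states and adapted inputs.

*The first level.* In $\mathcal C_0$, a sender reads the average of the input register, a receiver reads the sender, and all output nodes read the receiver. All these nodes have strength $\kappa_0$. For fixed $m_0$ we have $p_0\to0$ as $\kappa_0\to\infty$.

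*The recursion.* To form $\mathcal C_{j+1}$, use the gates of Lemma 10. A gate that reads one register uses it as all three inputs. Put
$$i_1=1,\qquad i_{l+1}=\lceil(2i_l+4w_j)/\eta\rceil\quad(l=1,2).$$
The parts are connected as follows.

- A gate $G_0$ of size $m_j$ reads the input and feeds a copy of $\mathcal C_j$.
- The output of this copy feeds a chain of gates $G_1,\dots,G_{i_3}$ of size $m_{j+1}$.
- A final gate of size $m_{j+1}$ reads $G_{i_1},G_{i_2},G_{i_3}$ and is the output.

Since $i_3\le Cw_j$, we can fix an absolute constant $B$ such that $w_{j+1}\ge2i_3+2w_j+4$.

Except with probability $Cw_{j+1}^2e^{-cm_j}$, the conclusion of Lemma 10 holds for all new gates on $[0,2w_{j+1}]$. Suppose that it holds and that $\mathcal C_{j+1}$ fails at time $t$. Then $G_0$ is positive on $[2,t]$. At some $t'\in[t-2,t-\eta]$, two of the gates $G_{i_1},G_{i_2},G_{i_3}$ are not positive.

If $G_i$ is not positive at $t'$, then, going back along the chain, the output of $\mathcal C_j$ is not positive at some time in $[t'-2i,t'-\eta i]$. For $i=i_1,i_2,i_3$ these intervals lie in $[2w_j+2,t]$ and are at least $4w_j$ apart. Hence $\mathcal C_j$ fails on two disjoint intervals of the form $[(l-1)w_j,(l+1)w_j]$ with $1\le l\le2B$. Conditioning on the past at the start of the later interval gives
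$$p_{j+1}\le4B^2p_j^2+Cw_{j+1}^2e^{-cm_j}.$$
Choose $m_0$ so that the last term is at most $e^{-2^{j+1}}/(16B^2)$ for all $j$. Then choose $\kappa_0$ so that $p_0\le e^{-1}/(8B^2)$. By induction,
$$p_j\le e^{-2^j}/(8B^2).$$

*Closing the loop.* The subnetwork $\mathcal C_j$ has at most $C(2B)^j$ nodes. Let $J$ be the largest index for which this bound is at most $d$. Then $2^J\ge d^c$ for large $d$. Use the output of $\mathcal C_J$ as its own input. The resulting network is additive, its degrees and strengths are bounded by absolute constants, and every directed cycle uses the edge from the sender to the receiver.

To define an initial law, first run $\mathcal C_J$ for time $w_J$ with an input register fixed at $1$, and then close the loop. The first time from $w_J$ on at which the output is not positive gives a failure on some interval $[(l-1)w_J,(l+1)w_J]$. The output therefore remains positive for a further time $t$ with probability at least $1-(t+1)p_J$.

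The network is invariant under the reversal of all signs. Applying Lemma 7 with $t=ce^{2^J}$ gives $\rho_1\le Cd\,e^{-2^J}$. This is at most $\exp(-d^c)$ after decreasing $c$.

If the coefficients of the edge from the sender to the receiver are set to zero, the network is acyclic and still satisfies (1). Theorem 1 gives the last assertion. ∎

### Proof of Corollary 5

Iterating Lemma 6 gives
$$|P_t(x,A)-P_t(y,A)|\le2^{-\lfloor t/t_\circ\rfloor},$$
and the right side integrates to $2t_\circ$. We may assume that $A$ is nonempty. Let $O$ be the time spent in $A$ during an interval of length $u=1000t_\circ/\pi(A)$. From any initial state, $|\mathbb EO-1000t_\circ|\le2t_\circ$.

For $s<t$, the covariance of $\mathbb I(X(s)\in A)$ and $\mathbb I(X(t)\in A)$ is at most $\mathbb P(X(s)\in A)\,2^{-\lfloor(t-s)/t_\circ\rfloor}$. Hence $\operatorname{Var}O\le4t_\circ\mathbb EO$. By Chebyshev's inequality, $O\ge\frac34u\pi(A)$ with probability at least $0.9$.

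Suppose that $T\ge10u$, and consider $n=\lfloor T/u\rfloor$ consecutive intervals of length $u$. By the Azuma–Hoeffding inequality, at least $0.8n$ of them satisfy this bound, except with probability $e^{-n/50}$. The total occupation time is then at least $0.6nu\pi(A)\ge T\pi(A)/2$. For $T<10u$, part 1 is trivial if $c$ is small.

For part 2, let $x,y$ differ at one node. The stationary equation at $x$ gives $a\pi(y)\le bd\,\pi(x)$, and the same holds with $x,y$ exchanged. The stationary flow of the Gibbs sampler from $x$ to $y$ therefore satisfies
$$\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}\ge\frac a{4bd}\big(\pi(x)+\pi(y)\big)\ge\frac a{2b^2d}\cdot\frac{\pi(x)Q(x,y)+\pi(y)Q(y,x)}2.$$
Its Dirichlet form is thus at least $a\mathcal D/(2b^2d)$. Theorem 1 completes the proof. ∎
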